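# Exactness of the de Almeida–Thouless line for diluted and Lévy spin glasses in a uniform field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzen and Engel derived a local stability criterion for the replica-symmetric solution of spin glasses with non-Gaussian local fields. We prove that in a uniform field this criterion decides whether the replica-symmetric free energy is correct. The result holds at all temperatures and fields for the Viana–Bray model with a coupling density and large finite connectivity, and for the Lévy spin glass with exponent close to 2. For every symmetric model with integrable couplings it holds at all fields down to a temperature strictly below the critical one. The proof turns a discontinuous transition into an eigenvalue equation in two fields, which is then compared with the replicon equation.

## I. Introduction

The de Almeida–Thouless (AT) line [1] marks where the replica-symmetric (RS) saddle point of a spin glass becomes locally unstable. Local stability does not exclude a discontinuous transition, so the AT line need not be the phase boundary. For mixed $p$-spin models it can fail to be [2].

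For the Sherrington–Kirkpatrick (SK) model the question is settled. Toninelli [3] proved that replica symmetry is broken beyond the line. The converse was proved by Chen [4] for centred Gaussian fields and by Lopatto [5] for a uniform field; see also [6].

Less is known when the local fields are not Gaussian, as in the Viana–Bray (VB) model [7] and the Lévy spin glass. Janzen and Engel [8] block-diagonalized the replica Hessian of these models and recovered the stability criterion of the cavity method [9]. On the rigorous side there are interpolation bounds [10], high-temperature or low-connectivity results [11–13], and recent proofs of the Mézard–Parisi formula [14]. To our knowledge, none of these reaches the AT line in a non-zero uniform field.

We show here that the criterion of [8] is always necessary for the RS formula. We also show that it is sufficient, equality included, for two families of models on their entire phase diagram, and in three further regimes.

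Several ideas are borrowed. Necessity follows Toninelli's perturbation of a one-step bound; compare [15]. The link between glass transitions and reconstruction on trees is due to Mézard and Montanari [16], and sharp reconstruction thresholds for other channels were found in [17]. Appendix B adapts the planting method and the entropy counts of [18]. The case distinction in the SK limit is Lopatto's [5]. The main new step is Proposition 3.

Section II states the theorem. Section III treats the unstable side of the line and Section IV the stable side. Two technical proofs are deferred to the appendices.

## II. Basic equations

We absorb $\beta=1/T$ into the couplings and the field $h$. Let $\nu\neq0$ be a symmetric measure on $\mathbb R\setminus\{0\}$ with $\int\min(J^2,|J|)\,d\nu<\infty$. Each $J_{ij}$ is the symmetric sum of an independent Poisson process of intensity $\nu/N$, and
$$p_N=\frac1N\,\mathbb E\log\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\Big).$$

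- In the **VB model**, $\nu$ is $\kappa$ times the law of $\beta J_0$. The Bernoulli version in [8] differs by $O(1)$ bonds.
- In the **Lévy spin glass**, $\nu(dJ)=c_L|J|^{-1-\alpha}dJ$, where $1<\alpha<2$ and $c_L=\beta^\alpha\,\Gamma(\alpha+1)\sin(\pi\alpha/2)/\pi$. This gives exactly the stable couplings of [8].

Put $\theta=\tanh J$ and $t_k=\int\theta^k d\nu$. The critical temperature $T_c$ is defined by $t_2=1$. The cavity map is $u_J(x)=\operatorname{artanh}(\theta\tanh x)$, with derivatives
$$u_J'(x)=\frac{\sinh2J}{\cosh2J+\cosh2x},\qquad \partial_Ju_J(x)=\frac{\sinh 2x}{\cosh2J+\cosh2x}.$$

For a symmetric law $g$ on $[-\infty,\infty]$, let $\tilde g$ be the law of $\pm h+\sum_iu_{J_i}(X_i)$. Here $(J_i,X_i)$ is a Poisson process of intensity $\nu\otimes g$, and the independent random sign is a choice of gauge. The RS functional is
$$\mathcal P(g)=\int\log(2\cosh x)\,d\tilde g+\int\nu(dJ)\,\mathbb E\Big[\tfrac12\log\cosh J-\log\cosh u_J(X_1)-\tfrac12\log(1+\theta a_1a_2)\Big],$$
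with $X_1,X_2$ independent of law $g$ and $a_i=\tanh X_i$.

An **RS solution** is a law $f$ with $\tilde f=f$. The continuous functional $\mathcal P$ attains its minimum. Every minimizer is an RS solution, because the derivative of $\mathcal P$ in the direction $\tilde g-g$ is $-\sum_{k\text{ even}}k^{-1}t_k\big(\int\tanh^k d(\tilde g-g)\big)^2$.

For a finite symmetric positive measure $g$ define
$$L_g\phi(w)=\int g(dx)\int\nu(dJ)\,u_J'(x+w)^2\,\phi\big(u_J(x+w)\big).$$
Let $\mu(g)$ be the spectral radius of $L_g$ on bounded functions. The stability criterion of [8, 9] is $\mu(f)\le1$.

**Theorem.** *Let $h$ be any uniform field and $f$ any RS solution.*

**(A)** *If $\mu(f)>1$, then $\limsup p_N<\mathcal P(f)$.*

**(B)** *If $\mu(f)\le1$, then $p_N\to\mathcal P(f)$ in each of the following cases.*

1. *The VB model at every $T>0$, when $J_0$ has a density and a finite sixth moment, and $\kappa\ge\kappa_0$. The constant $\kappa_0$ depends only on the law of $J_0$.*
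2. *The Lévy spin glass at every $T>0$, when $\alpha_0\le\alpha<2$. Here $\alpha_0<2$ is an absolute constant.*
3. *Any model with $T_c>0$, when $T\ge T_0$. Here $T_0<T_c$ does not depend on $h$.*
4. *The Lévy spin glass with any $\alpha\in(1,2)$, when $T\le T_1(\alpha)$, for some $T_1(\alpha)>0$.*
5. *The VB model with any $\kappa$, when $|J_0|\le c_0T$ almost surely. Here $c_0>0$ is an absolute constant.*

In these cases, therefore, $p_N\to\min\mathcal P$ if and only if some RS solution satisfies $\mu(f)\le 1$.

### The replicon operator

Define unit vectors $e(x)\in\ell^2$ by
$$e_j(x)=\tbinom{j+3}{3}^{1/2}\operatorname{sech}^4x\,\tanh^jx,\qquad j\ge0 .$$
They span a dense subspace, and $\langle e(x),e(y)\rangle=\operatorname{sech}^4(x-y)$. Hence $U_xe(y)=e(x+y)$ defines a group of orthogonal operators. (This is a piece of a classical lowest-weight representation of $SL_2(\mathbb R)$.) Put $U_g=\int U_x\,g(dx)$ and $D=\operatorname{diag}(t_2,t_3,\dots)$, where the odd $t_k$ vanish. Since $u_J'(x)^2e_j(u_J(x))=\theta^{j+2}e_j(x)$,
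$$\int\nu(dJ)\,u_J'(x)^2\,e(u_J(x))=De(x).\tag{1}$$

A **test function** is a function $\Phi(x)=\langle D\eta,U_xD\eta\rangle$, where $\eta$ is a finite non-negative combination of vectors $e(y)$ with $\langle\eta,D\eta\rangle=1$.

**Lemma 1.** *We have $\mu(g)=\|D^{1/2}U_gD^{1/2}\|=\sup_\Phi\int\Phi\,dg$. Test functions are positive, even and positive definite, and*
$$\Phi\le\Phi(0)\le t_2,\qquad|\Phi'|\le4\Phi,\qquad|\Phi^{(k)}|\le C_k\Phi,\qquad\int\Phi\,dx\le2\int J\theta\,d\nu .$$

The proof is in Appendix A.

### Truncation

For $0<\varepsilon<1/4$ let
$$\lambda(J)=\big(1-\varepsilon-\varepsilon\,|\log|J||\big)_+,\qquad\nu_\varepsilon=\lambda\nu,\qquad k_\varepsilon=\nu_\varepsilon(\mathbb R)<\infty .$$
The **truncated model** has $\mathrm{Poisson}(k_\varepsilon N/2)$ bonds with independent uniform endpoints and bounded couplings of law $\nu_\varepsilon/k_\varepsilon$. Its fields are i.i.d. copies of $\xi=\pm h+\sum u_{J_i}(X_i)$, summed over a Poisson process of intensity $(\nu-\nu_\varepsilon)\otimes f$. Thus $f$ remains an RS solution.

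Let $\mathcal P^\varepsilon$ be $\mathcal P(f)$ with $\nu_\varepsilon$ in place of $\nu$ in the second integral. Set $\Delta_N=\mathcal P(f)-p_N$ and $\Delta_N^\varepsilon=\mathcal P^\varepsilon-p_N^\varepsilon$.

The RS interpolation [10, Theorem 1 and its proof] allows an arbitrary independent additional Hamiltonian. Apply it to the bonds of $\nu-\nu_\varepsilon$. It expresses $\Delta_N-\Delta^\varepsilon_N$ as an average along the interpolation of
$$\frac12\sum_{k\text{ even}}\frac1k\int\theta^kd(\nu-\nu_\varepsilon)\;\mathbb E\Big\langle\Big(\frac1N\sum_i\sigma_i^1\cdots\sigma_i^k-\int\tanh^kdf\Big)^2\Big\rangle .$$
The same formula with all bonds removed gives $\Delta^\varepsilon_N\ge0$. Therefore
$$0\le\Delta_N^\varepsilon\le\Delta_N\le\Delta_N^\varepsilon+2\int\log\cosh J\,d(\nu-\nu_\varepsilon).\tag{2}$$
For infinite $\nu$, first compare two truncations and then pass to the limit at fixed $N$. The last integral in (2) vanishes as $\varepsilon\to0$.

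## III. The unstable side

We prove (A). By Lemma 1 and continuity in $D$, for small $\varepsilon$ there is a non-negative combination $\eta$ with
$$\langle D_\varepsilon\eta,U_fD_\varepsilon\eta\rangle>\langle\eta,D_\varepsilon\eta\rangle,\tag{3}$$
where $D_\varepsilon$ is built from $\nu_\varepsilon$.

We may take $\eta=\int w(x)e(x)\,f(dx)$ with $w\ge0$ bounded. If $f=\delta_0$, then $\mu(f)=t_2$ and $w=1$ works. Otherwise the claim follows by approximation, because $f$ has full support. Indeed, its support is invariant under translation by $u_J(x)$ for all $J\in\operatorname{supp}\nu$ and $x\in\operatorname{supp}f$. It therefore contains an arithmetic progression. The image of this progression under one $u_J$ is infinite and bounded, so it generates a dense group.

We use the one-step bound [10, Theorem 3]. Take i.i.d. random probability laws on $(-1,1)$, draw $a_i'$ from the $i$-th law, and let $\mathbb E'$ average over these draws only. Then for $0<m<1$,
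$$p_N^\varepsilon\le\frac12\int\log\cosh J\,d\nu_\varepsilon+\frac1m\mathbb E\log\mathbb E'z_s^m-\frac{k_\varepsilon}{2m}\mathbb E\log\mathbb E'z_e^m .\tag{4}$$
Here $z_e=1+\theta a_1'a_2'$ and $z_s=\sum_{\sigma=\pm1}e^{\xi\sigma}\prod_{i\le d}(1+\sigma\theta_ia_i')$, with $d$ Poisson of mean $k_\varepsilon$.

Choose $X_i\sim f$ and mark the index $i$ with probability $t$. For unmarked $i$ put $a_i'=a_i$. For marked $i$ put
$$a_i'=a_i+\delta\sqrt{w(X_i)}\,(1-a_i^2)\,\varsigma_i,$$
where $\mathbb E'$ averages over the fair signs $\varsigma_i$.

By multilinearity, the right side of (4) equals $\mathcal P^\varepsilon$ at $m=1$. Its $m$-derivative there is
$$\mathcal I(t)=\mathbb E\operatorname{Ent}z_s-\tfrac12k_\varepsilon\,\mathbb E\operatorname{Ent}z_e,\qquad\operatorname{Ent}z=\mathbb E'\Big[\frac z{\mathbb E'z}\log\frac z{\mathbb E'z}\Big].$$
This is smooth in $t$, since $\operatorname{Ent}z$ is at most a constant times the number of marks. Clearly $\mathcal I(0)=0$. Also $\mathcal I'(0)=0$, because a site with one added marked neighbour has $z_s\propto1+\theta a'\tanh X$ with $X\sim f$.

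The second derivative is $\mathcal I''(0)=k_\varepsilon^2\,\mathbb EI_s-k_\varepsilon\,\mathbb EI_e$. Here $I_s$ and $I_e$ are the mutual informations of $\varsigma_1,\varsigma_2$ under the density $z/\mathbb E'z$, for a site with two added marked neighbours and for a bond with both ends marked.

By bilinearity, the covariance of the two signs is exactly $\delta^2\sqrt{w(X_1)w(X_2)}\,\partial_{X_1}\partial_{X_2}\log z$, evaluated at $\delta=0$. The mutual information is half its square, times $1+O(\delta)$. For the site and the bond the mixed derivatives are
$$u_{J_1}'(X_1)\,u_{J_2}'(X_2)\operatorname{sech}^2\big(X+u_{J_1}(X_1)+u_{J_2}(X_2)\big),\qquad u_J'(X_1)\operatorname{sech}^2\big(u_J(X_1)+X_2\big).$$
Squaring and using (1) gives
$$\mathcal I''(0)=\tfrac12\delta^4\big[\langle D_\varepsilon\eta,U_fD_\varepsilon\eta\rangle-\langle\eta,D_\varepsilon\eta\rangle\big]+O(\delta^5).$$
By (3) this is positive for small $\delta$, so $\mathcal I(t)>0$ for small $t$. For $m$ slightly below 1, (4) bounds $\Delta_N^\varepsilon$ away from zero uniformly in $N$. Now (2) proves (A). ∎

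## IV. The stable side

Assume from now on that $\mu(f)\le1$.

Consider the Galton–Watson tree of the truncated model, with root $o$. It carries cavity fields
$$X_v=\xi_v+\sum_{w\text{ child of }v}u_{J_{vw}}(X_w).$$
The fields on each level are i.i.d. with law $f$, independently of the disorder above them. The Ising measures on the first $r$ levels, with fields $X_v$ on level $r$, are consistent and define a spin process.

Put $X=X_o$, and let $\tanh Y_r$ be the mean of $\sigma_o$ given the disorder and the spins on level $r$. This is a backward martingale, so $Y_r\to Y$ and $\mathbb E[\tanh Y\mid X]=\tanh X$. **Reconstruction** holds if $\mathbb P(Y\ne X)>0$.

**Proposition 2.** *If $\mu(f)\le1$ and reconstruction does not hold, then $\Delta_N^\varepsilon\to0$.*

The proof is in Appendix B. By (2), it remains to exclude reconstruction for every $\varepsilon$.

### An eigenvalue equation in two fields

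Let $F$ be the law of $(X,Y)$ weighted by $\cosh X/\cosh Y$. Put $W_J=\cosh u_J(X)/\cosh u_J(Y)$ and
$$\Lambda=\int\nu_\varepsilon(dJ)\,\mathbb E\big[W_J\,\delta_{(u_J(X),u_J(Y))}\big],\qquad\Lambda_0=\int\nu_\varepsilon(dJ)\,\mathbb E\,\delta_{(u_J(X),u_J(X))}.$$
For $0\le t\le1$ define, with $\exp^*$ the convolution exponential,
$$F_t=e^{-k_\varepsilon}\operatorname{law}(\xi,\xi)*\exp^*\big((1-t)\Lambda_0+t\Lambda\big),\qquad\bar F=\int_0^1F_t\,dt .$$
Then $F_0$ is the law of $(X,X)$.

We claim that $F_1=F$. Joining independent subtrees at the root gives $Y=\xi+\sum_iu_{J_i}(Y_i)$. It also tilts the product law of their boundary spins by $(\cosh Y/\cosh X)\prod_iW_{J_i}$, as one sees by summing over the root spin and its neighbours. The weight in $F$ cancels the first factor. These identities hold at finite depth and pass to the limit by dominated convergence.

Concavity of $\sqrt{1-a^2}$ gives $\mathbb E[W_J\mid X]\le1$. Hence the first marginal of $F_t$ is at most $f$.

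Let $f_t$ be the second marginal of $F_t$, and put $s=k_\varepsilon-\Lambda(\mathbb R^2)$. Then $f_t$ is $e^{-ts}$ times the law of $\pm h+S_t$, where $S_t$ is a symmetric Poisson sum with intensity
$$n_t=\int\nu(dJ)\,\mathbb E\big[(1-t\lambda(J))\,\delta_{u_J(X)}+t\lambda(J)W_J\,\delta_{u_J(Y)}\big].\tag{5}$$

Define a positive measure $G$ by
$$\int\phi\,dG=\mathbb E\int_{y\text{ between }X\text{ and }Y}\cosh X\,\cosh y\;|\tanh Y-\tanh y|\;\phi(X,y)\,dy .$$
With $a=\tanh y$ one has $\partial_a^2(\phi/\cosh y)=\cosh^3y\,(\partial_y^2-1)\phi$. Apply Taylor's formula in $a$. The linear term has mean zero, so
$$F-F_0=(\partial_y^2-1)G .$$
In particular $G$ has mass $1-F(\mathbb R^2)\le1$.

The same construction for the pairs $(u_J(X),u_J(Y))$ gives $\Lambda-\Lambda_0=(\partial_y^2-1)\Gamma$, where $\Gamma$ is positive with mass $s$. The identity $|u_J'(x)|=|\theta|\cosh^2u_J(x)/\cosh^2x$ and a change of variables yield
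$$\int\phi\,d\Gamma=\int G(dx,dy)\int\nu_\varepsilon(dJ)\,|u_J'(x)|^{1/2}|u_J'(y)|^{3/2}\,\phi\big(u_J(x),u_J(y)\big).\tag{6}$$
Moreover,
$$\partial_tF_t=(\partial_y^2-1)(F_t*\Gamma).\tag{7}$$
Integrate over $t$. Since $\partial_y^2-1$ is injective on finite measures,
$$G=\bar F*\Gamma.\tag{8}$$

Equations (6) and (8) say that $\Gamma$ is an invariant measure of the operator
$$\mathcal L\phi(w,z)=\int\bar F(dx,dy)\int\nu_\varepsilon(dJ)\,|u_J'(x+w)|^{1/2}|u_J'(y+z)|^{3/2}\,\phi\big(u_J(x+w),u_J(y+z)\big).$$
They also give
$$G(\mathbb R^2)\le s\le t_2,\qquad\Gamma\big(\max(|w|,|z|)>R\big)\le s\,\nu(|J|>R).\tag{9}$$

Under reconstruction $G\neq0$, so $s>0$. Let $\psi$ be the second marginal of $\Gamma/s$, which is a probability measure.

**Proposition 3.** *Suppose that $\mu(f)\le1$ and reconstruction holds. Then there are a test function $\Phi$ and $t\in(0,1)$ such that $A=f_t*\Phi$ satisfies*
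$$A(0)>1,\qquad\int(A''-A)\,d\psi>0.\tag{10}$$

*Proof.* Let $\bar f=\int_0^1f_t\,dt$. Hölder's inequality with exponents $4$ and $4/3$, iterated $n$ times, gives
$$\mathcal L^n1(w,z)\le(1-\varepsilon)^n\,\big(L_f^n1(w)\big)^{1/4}\big(L_{\bar f}^n1(z)\big)^{3/4}.$$
Since $\int\mathcal L^n1\,d\Gamma=s>0$ for all $n$, we get $1\le(1-\varepsilon)\mu(f)^{1/4}\mu(\bar f)^{3/4}$. Thus $\mu(\bar f)>1$.

By Lemma 1 there is a test function $\Phi$ for which $m(t)=\int\Phi\,df_t$ satisfies $m(0)\le1<\int_0^1m$. Hence $m(t)>1$ and $m'(t)>0$ at some $t$. By (7), $m'(t)=s\int(A''-A)\,d\psi$. ∎

In the rest of this section we take a sequence of models, fields, solutions and truncations with $\mu(f)\le1$ and reconstruction, and derive a contradiction. We suppress the index and pass to subsequences freely. The constants $c,C>0$ do not depend on the index.

### Near the critical temperature

Fix the model and suppose $\limsup\beta\le1/T_c$. Since $1<A(0)\le\Phi(0)\le t_2$, we have $T\to T_c$ and $t_2\to1$, while $t_4$ stays away from 1.

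The unit vector $\zeta=D^{1/2}\eta$ satisfies $\Phi(0)\le t_2\zeta_0^2+t_4(1-\zeta_0^2)$. Thus $D\eta\to e(0)$, and $\Phi\to\operatorname{sech}^4$ uniformly. Derivatives converge too, by the bounds in Lemma 1. Since $f_t$ has mass at most one, $A(0)>1$ forces $f_t\to\delta_0$.

By (6), $s\le\int\omega(y)\,dG$, where $\omega(y)=\int|\theta|^{1/2}|u_J'(y)|^{3/2}d\nu$. This function is strictly decreasing in $|y|$, also at $T_c$, and $\omega(0)=t_2\to1$. With $G(\mathbb R^2)\le s$, this gives $G(|y|>\delta)=o(s)$ for every $\delta>0$.

As $|u_J(y)|\le|y|$, (6) now shows that $\psi\to\delta_0$. The integral in (10) therefore tends to $(\operatorname{sech}^4)''(0)-1=-5$, a contradiction. **This proves case 3.**

### The SK limit

**Lemma 4.** *There is no such sequence with $t_2$ bounded and $t_4\to0$.*

*Proof.* Let $t_2\to b^2$. For every $\delta>0$ we have $\nu(|J|>\delta)\to0$, so $\Gamma/s\to\delta_{(0,0)}$ by (9).

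All coordinates of $D\eta$ except the zeroth have total norm at most $\sqrt{t_4}$. Hence $\Phi\to\gamma\operatorname{sech}^4$ uniformly with derivatives, and $\gamma\ge1$. The sums $S_t$ are tight by (5), so $A(0)>1$ keeps $h$ bounded. We may thus assume that $h,t,s$ converge, and we use the same letters for their limits.

The RS equation shows that $f$ tends to the law of $\pm h+\sqrt v\,Z$. Here $Z$ is standard Gaussian, $v=b^2q$ and $q=\mathbb E\tanh^2(h+\sqrt vZ)$. By (7),
$$\hat f_t(k)=\hat f(k)\exp\big(-ts(1+k^2)\hat\psi(k)\big).$$
So $f_t$ tends to $e^{-ts}$ times the law of $\pm h+\sqrt{v'}Z$, with $v'=v+2ts$.

*Suppose $|h|\le v$.* The integral in (10) tends to
$$\gamma e^{-ts}\,\mathbb E\,\chi(\pm h+\sqrt{v'}Z),\qquad\chi=15\operatorname{sech}^4-20\operatorname{sech}^6 .$$
If $v'=0$, this is negative. If $v'>0$, the density divided by $\cosh x$ is proportional to $e^{-x^2/2v'}\cosh(hx/v')/\cosh x$, which strictly decreases in $|x|$. The function $\chi$ changes sign once, from negative to positive as $|x|$ grows, and $\int\chi\cosh x\,dx=0$. So the limit is again negative, contradicting (10).

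*Suppose $|h|>v$.* Then $v>0$. The quantity $\mathbb E\operatorname{sech}^2(h+\sqrt vZ)$ strictly decreases in $|h|$. At $h=v$ it is the minimal mean square error for estimating a fair sign $\varsigma$ from $v\varsigma+\sqrt vZ$. The best linear estimator has error $1/(1+v)$. Hence $1-q<1/(1+v)$, that is, $b^2(1-q)<1$.

On the other hand, $|u_J'(x)|\le|\theta|\cosh^2J\operatorname{sech}^2x$. So the identity $\int\mathcal L1\,d\Gamma=s$ gives
$$1\le b^2\liminf\int\operatorname{sech}x\,\operatorname{sech}y\,d\bar F .$$
Since $\operatorname{sech}''-\operatorname{sech}=-2\operatorname{sech}^3<0$, (7) shows that $\int\operatorname{sech}x\operatorname{sech}y\,dF_t$ decreases in $t$. Its value at $t=0$ tends to $1-q$. Thus $1\le b^2(1-q)$, a contradiction. ∎

### Large $t_2$

We first show that stability forces large cavity fields. Let $\phi=1_{[-x,x]}$. By the symmetry of $X$,
$$L_f\phi\ge\tfrac12\,\mathbb P(|X|\le x)\Big(\int u_J'(x)^2d\nu\Big)\phi .$$
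Since $\mu(f)\le1$,
$$\mathbb P(|X|\le x)\le\frac2{\int u_J'(x)^2d\nu}\le\frac{2\cosh^4x}{t_2}.\tag{11}$$

For $x\ge1$ let $\mathcal E_x=\{|X|\ge x+1,\ |Y|\ge x\}$. Markov's inequality for $1\mp\tanh Y$, given $X$, shows that
$$\mathbb P(\mathcal E_x)\ge\tfrac12\,\mathbb P(|X|\ge x+1).\tag{12}$$
On $\mathcal E_x$ and for $|J|\le x$, the explicit formulas for $u_J$ give
$$\tfrac13\le|\partial_Ju_J(X)|,\ |\partial_Ju_J(Y)|\le1,\qquad W_J\ge\tfrac12 .\tag{13}$$

**Lemma 5.** *There is no such sequence with $t_2\to\infty$, with $\nu(|J|>\delta)$ bounded for each $\delta>0$, and with $\nu(|J|>R)\le\frac12$ for a fixed $R$.*

*Proof.* Fix a small $\delta$. Write $\pm h+S_t=V+S$, where $S$ collects the terms of (5) with $|J|\le\delta$, and $V$ is independent of $S$. Let $n$ be the intensity of $S$ and $v$ its variance. By (11)–(13) with $\mathcal E_1$, we have $v\ge ct_2$.

With $B=z+V+S$, the Mecke formula and Lemma 1 give
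$$\mathbb E[S\,\Phi'(B)]=\int u\,\mathbb E[\Phi'(B+u)-\Phi'(B)]\,n(du)=v\,\mathbb E\Phi''(B)+O(\delta v)\,\mathbb E\Phi(B).$$
On the left use $|\Phi'|\le4\Phi$, $\Phi\le t_2$, $|S|\le\delta v+S^4/(\delta v)^3$ and $\mathbb ES^4\le4v^2$. This yields, at every point $z$,
$$|A''|\le C\delta A+C_\delta\,t_2v^{-2}\le\tfrac12A+o(1).$$
By (9), $\psi([-R,R])\ge\frac12$. On this interval $A\ge e^{-4R}A(0)>e^{-4R}$. So the integral in (10) is at most $-\frac14e^{-4R}+o(1)$. ∎

If $\nu$ is supported in $[-c_0,c_0]$ with $c_0\to0$ along the sequence, then Lemma 4 or Lemma 5 applies. **This proves case 5.**

### The VB model

Fix the law of $J_0$, scaled so that $|J_0|$ has median 1, and let $\kappa\to\infty$. With $b=\max(\beta,1)$,
$$t_2\asymp\kappa\beta^2/b^2,\qquad\int J\theta\,d\nu\le Ct_2b .$$
If $t_2$ is bounded, then $t_4\le C\kappa\beta^4\to0$ and Lemma 4 applies. So let $t_2\to\infty$.

For $|J|\ge\beta$ we have $|u_J'(\beta+2)|\ge c\beta/b$. Hence (11) and (12) give $\mathbb P(\mathcal E_{\beta+1})\ge\frac14$.

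On this event, by (13), the maps $J_0\mapsto u_{\beta J_0}(X)/\beta$ and $J_0\mapsto u_{\beta J_0}(Y)/\beta$ have slopes of modulus in $[\frac13,1]$ on $[-1,1]$. Fix $k\ne0$, and consider the set of $J_0\in[-1,1]$ on which either message $u$ satisfies
$$1-\cos ku\le\delta\min(\beta^2k^2,1).$$
This set has Lebesgue measure $O(\sqrt\delta)$. Since $J_0$ has a density, its probability is at most $\frac14$ for a small fixed $\delta$. By (5),
$$|\hat f_t(k)|\le\exp\big(-c\kappa\min(\beta^2k^2,1)\big)\le e^{-ct_2b^2k^2}+e^{-c\kappa}.$$

Lemma 1 gives $0\le\hat\Phi\le Ct_2b$ and $\int(1+k^2)\hat\Phi\,dk\le Ct_2\le C\kappa$. Fourier inversion therefore yields
$$|A''(z)|\le\frac{C}{\sqrt{t_2}\,b^2}+C\kappa e^{-c\kappa},\qquad|A(z)-A(0)|\le\frac{Cz^2}{\sqrt{t_2}\,b^2}+C\kappa e^{-c\kappa}.$$
So $A''\to0$ uniformly, and $A\ge1-o(1)$ for $|z|\le R:=b\,t_2^{1/5}$. Finally, by (9) and the sixth moment,
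$$\psi(|z|>R)\le C\kappa\beta^6R^{-6}\le Ct_2^{-1/5}\to0 .$$
The integral in (10) is thus at most $-1+o(1)$. **This proves case 1.**

### The Lévy spin glass

First let $c_L\to\infty$, with $\alpha\in(1,2)$ arbitrary. We show that eventually $A''\le A$ everywhere.

Put $Q(x)=\mathbb P(|X|\ge x)$. Couplings and fields of modulus at least $x$ produce messages of modulus at least $x-1$. For $x\ge1$ their total intensity is at least $x^{-2}Q(x)$. Select a symmetric subprocess of exactly this intensity. Require that it have exactly two points, of equal sign, and that the independent symmetric remainder of $X$ not have the opposite sign. This gives
$$Q(2x-2)\ge\frac{x^{-4}Q(x)^2}{8e}\ge x^{-5}Q(x)^2\qquad(x\ge22).$$

For any fixed $x_0\geq 22$, (11) eventually gives $Q(x_0)\ge\frac12$. Iterating along $x_j=2+2^j(x_0-2)$, we find $-\log Q(x_j)\le C2^j\log x_0$ with $C$ absolute. Choosing $x_0$ large, we obtain
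$$Q(x)\ge\tfrac12e^{-x/2}\qquad\text{for all }x\ge0 .$$

Fix $u>0$ and work on $\mathcal E_{u+1}$. Recall that $|u_J(x)|\ge\min(|J|,|x|)-\frac12\log2$. With (13), this shows that the equations $|u_J(X)|=u$ and $|u_J(Y)|=u$ have solutions $J_X,J_Y\in[u,\min(3u,u+1)]$. By the choice of $\lambda$, we have $|\lambda(J_X)-\lambda(J_Y)|\le\varepsilon\log3<\frac12$. Hence the two weights $1-t\lambda(J_X)$ and $t\lambda(J_Y)$ in (5) sum to at least $\frac12$.

By (12) and (13), $n_t$ therefore dominates the density $c\,c_L|u|^{-1-\alpha}e^{-|u|/2}$. For large $c_L$ this exceeds $e^{-|u|}/|u|$, which is the Lévy density of the Laplace law $\frac12e^{-|x|}dx$. Consequently $f_t=\frac12e^{-|x|}*\rho$ for a positive measure $\rho$, and
$$A''-A=-\rho*\Phi\le0 .$$
This contradicts (10) and **proves case 4.**

It remains to let $\alpha\to2$ with $c_L$ bounded. Then $t_2\asymp c_L/(2-\alpha)$, $t_4\le Cc_L$ and $\nu(|J|>R)=2c_LR^{-\alpha}/\alpha$. If $t_2$ is bounded, Lemma 4 applies. If $t_2\to\infty$, Lemma 5 applies. **This proves case 2** and completes the proof of the theorem. ∎

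## V. Summary

For symmetric integrable couplings, an unstable replicon mode always makes the RS free energy incorrect. In a uniform field the converse holds on the whole phase diagram of the VB model with a coupling density, finite sixth moment and large connectivity, and of the Lévy spin glass with $\alpha$ near 2. For every model it holds down to a temperature below $T_c$. In these regimes no discontinuous transition pre-empts the instability computed in [8].

The thresholds were obtained by compactness and are not explicit. We have not proved the converse outside cases 1–5. In particular, $\pm J$ couplings at low temperature and Lévy exponents far from 2 at intermediate temperature remain open. Proposition 3 holds in those cases too, and reduces the problem to excluding (10).

## Appendix A: The spectrum of $L_g$

We prove Lemma 1. The operator $M=D^{1/2}U_gD^{1/2}$ is self-adjoint, and it is compact because $t_k\to0$. By (1), it preserves the closed cone generated by the vectors $D^{1/2}e(x)$. Inner products within this cone are non-negative, and it spans a dense subspace of the closure of the range of $D$. By the Krein–Rutman theorem, $\|M\|$ is an eigenvalue with an eigenvector in the cone. Hence $\|M\|=\sup_\Phi\int\Phi\,dg$.

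Equation (1) also gives
$$L_g\langle\zeta,e(\cdot)\rangle=\langle U_gD\zeta,e(\cdot)\rangle .$$
So $\|M\|$ is an eigenvalue of $L_g$ with a bounded eigenfunction, and $\|L_g^n\operatorname{sech}^4\|_\infty\le C\|M\|^n$. For every $R$,
$$L_g1\le\cosh^4R\;L_g\operatorname{sech}^4+g(\mathbb R)\,\nu(|J|>R).$$
Applying $L_g^{n-1}$ and iterating gives $\mu(g)\le\max\big(\|M\|,\,g(\mathbb R)\nu(|J|>R)\big)$. Letting $R\to\infty$ proves $\mu(g)=\|M\|$.

A test function is even and positive definite by its definition, and $\Phi(0)\le\|D\|=t_2$. By (1) it is a positive mixture of translates of $\operatorname{sech}^4$, which gives the derivative bounds. Finally, take for $g$ Lebesgue measure on $[-R,R]$. Then
$$\int_{-R}^R\Phi\,dx\le\|L_g1\|_\infty\le\iint u_J'(x)^2\,dx\,d\nu\le2\int J\theta\,d\nu,$$
because $|u_J'|\le|\theta|$ and $\int|u_J'|\,dx=2|J|$. ∎

## Appendix B: Proof of Proposition 2

We work in the truncated model, where $|J|\le J_*$. Its replicon operator $L^\varepsilon_f$ has spectral radius at most $1-\varepsilon$. By (2) it suffices to prove $\liminf p_N^\varepsilon\ge\mathcal P^\varepsilon$.

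**Step 1: the tree.** Condition on the couplings and fields above level $n$. Changing one $X_v$ on level $n$ moves its message within $[-J_*,J_*]$. The derivative of $X_o$ with respect to that message is a product of $n-1$ factors $u'$. The Efron–Stein and Cauchy–Schwarz inequalities and the Mecke formula bound the expected conditional variance of $X_o$ by $C\|(L^\varepsilon_f)^{n-1}1\|_\infty$, which tends to zero. Thus the cavity fields are measurable functions of the couplings and external fields.

Re-rooting the unimodular Poisson tree defines cavity fields on all directed edges. The spin process is then a Markov chain on the tree. Its means $m_v$ are one fixed function of the tree seen from $v$. Its pair laws are $\pi_{vw}\propto e^{J\sigma\sigma'+x\sigma+y\sigma'}$, where $x,y$ are the two cavity fields of the edge.

Write $H$ for entropy and $I$ for mutual information. Direct substitution gives
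$$J\langle\sigma_v\sigma_w\rangle-I(\pi_{vw})=u_J(y)m_v+u_J(x)m_w+\log\frac{\cosh J}{\cosh u_J(x)\cosh u_J(y)\,(1+\theta\tanh x\tanh y)} .$$
Together with $H(\sigma_o)=\log2\cosh X_o-X_om_o$ and the Mecke formula, this yields the Bethe form
$$\mathcal P^\varepsilon=\mathbb E\Big[\xi_om_o+H(\sigma_o)+\frac12\sum_{v\sim o}\big(J_{ov}\langle\sigma_o\sigma_v\rangle-I(\pi_{ov})\big)\Big].\tag{14}$$

**Step 2: colours.** Fix a large integer $\ell$ and orient the bonds at random. Round couplings and fields to finite sets, with $L^1$ error vanishing as $\ell\to\infty$. This changes $p_N^\varepsilon$ by $o_\ell(1)$, uniformly in $N$.

Let $a$ be a half-edge at a vertex $v$ of degree $d_v$, with partner $\bar a$. Let $c_0(a)$ record its rounded coupling and orientation. Let $c_{k+1}(a)$ record $c_k(a)$ and, if $d_v\le\ell$, also the rounded $\xi_v$ and the multiset of $c_k(\bar b)$ over the other half-edges $b$ at $v$.

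The **colour** of $a$ is $c=(c_\ell(a),c_\ell(\bar a))$, and $\bar c\neq c$ denotes the colour of $\bar a$. There are finitely many colours. By induction on $k$, every pairing that matches each colour $c$ with $\bar c$ reproduces the same colours. So, given the rounded fields and the colours at each vertex, the graph is uniform on the set $\Omega$ of such pairings. We condition on these data. Their empirical statistics converge in probability to those of the tree.

The **label** of $v$ is blank if $d_v>\ell$. Otherwise it consists of the rounded $\xi_v$ and the multiset of $c_{\ell-1}(\bar b)$ over all $b$ at $v$. It can be read from the colour of any half-edge at $v$.

Let $\tilde m_v$ be the mean of $m_o$ on the tree, conditional on the root having this label. For a bond $vw$ of colour $c$, let $\tilde\pi_c$ be the unique Ising pair law with the rounded coupling and means $\tilde m_v,\tilde m_w$. These laws define a second Markov chain on the tree. By Step 1, its parameters on any fixed ball converge in probability to those of the first chain as $\ell\to\infty$.

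**Step 3: planting.** Draw independent spins $\sigma_v$ with means $\tilde m_v$. Let $n_c$ be the number of half-edges of colour $c$. For each pair $\{c,\bar c\}$, choose by a fixed rule the $2\times2$ integer table closest to $n_c\tilde\pi_c$ among those with the margins dictated by $\sigma$. Let $\mathcal G$ be uniform among the pairings whose counts of spin pairs equal these tables.

The tables are $n_c\tilde\pi_c+o(N)$ with high probability. All vertices carrying a given colour have the same $\tilde m_v$, so conditioning on the spin does not bias their other colours. Exploring the neighbourhoods of two random vertices therefore shows that $(\mathcal G,\sigma)$ converges locally in probability to the coloured tree with the second chain.

Let $\omega$ be any assignment of letters from a fixed finite alphabet to the vertices, jointly distributed with $\mathcal G$. Put
$$\mathcal J(\omega)=\mathbb E\sum_{\{c,\bar c\}}n_c\,I(\text{empirical law of }(\omega_v,\omega_w)\text{ on bonds of colour }c).$$
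By Stirling's formula, a given table with mutual information $I$ is realized by a fraction $e^{-n_cI+O(\log N)}$ of the bijections. There are polynomially many tables. Hence
$$H(\mathcal G\mid\omega)\le\log|\Omega|-\mathcal J(\omega)+O(\log N),\tag{15}$$
with equality up to $O(\log N)$ for $\omega=\sigma$.

Since $H(\mathcal G)\le\log|\Omega|$, we get $H(\sigma\mid\mathcal G)\ge H(\sigma)-\mathcal J(\sigma)-O(\log N)$. The Gibbs variational principle and (14) now give
$$\frac1N\,\mathbb E\log Z(\mathcal G)\ge\mathcal P^\varepsilon-o_\ell(1)-o_N(1).\tag{16}$$

**Step 4: the planted graph is nearly uniform.** Let $K=\log|\Omega|-H(\mathcal G)$ be the relative entropy of the planted law with respect to the uniform one. Let $\tau$ be a conditionally independent copy of $\sigma$ given $\mathcal G$. Then $H(\mathcal G)=2H(\mathcal G,\sigma)-H(\mathcal G,\sigma,\tau)$. Using (15) and $H(\sigma,\tau)\le2H(\sigma)$,
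$$K\le2\mathcal J(\sigma)-\mathcal J(\sigma,\tau)+O(\log N)\le\mathbb E\sum_cn_c\,I_c(\sigma;\tau)+O(\log N).\tag{17}$$
Here $I_c$ refers to the empirical law of $(\sigma_v,\tau_v)$ over half-edges of colour $c$. The second inequality uses subadditivity of entropy on each table:
$$I(\sigma_v\tau_v;\sigma_w\tau_w)\ge I(\sigma_v;\sigma_w)+I(\tau_v;\tau_w)-I(\sigma_v;\tau_v)-I(\sigma_w;\tau_w).$$

Fix $r$. Let $\hat m_v$ be the conditional mean of $\sigma_v$ in the second chain, given the coloured $r$-ball of $v$ and its boundary spins. Put $\hat m_v=0$ if the ball is not a tree. Let $b_v$ be $\tau_v$ times the number of half-edges of a fixed colour at $v$. We claim that
$$\frac1N\sum_vb_v(\sigma_v-\hat m_v)\to0\quad\text{in }L^1.\tag{18}$$

By local convergence, it suffices to treat the set $V$ of vertices with one given tree-shaped ball and one given boundary configuration. Consider
$$B=\frac1{N^2}\sum_{v,w\in V}b_v(\sigma_v-\sigma_w).$$
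The planted probability of $(\mathcal G,\sigma)$ depends only on the tables and on the spin counts for each label. Given $(\mathcal G,\tau)$, the law of $\sigma$ is therefore invariant under exchanging the interior spins of two disjoint isomorphic balls with equal boundary spins.

In $\mathbb EB^2$, this exchange cancels every term whose four balls are disjoint. The remaining terms contribute $o(1)$, so $B\to0$. By local convergence, $|V|/N$ has a positive limit, and the average of $\sigma_w$ over $V$ tends to the common value of $\hat m_v$ on $V$. This proves (18).

The empirical mean of $\sigma_v$ over each colour tends to the corresponding $\tilde m_v$. So (18) gives
$$\limsup_N\frac1N\,\mathbb E\sum_cn_c\,|\operatorname{Cov}_c(\sigma,\tau)|\le\mathbb E\big[d_o\,|\hat m_o-\tilde m_o|\big].$$
As $\ell\to\infty$, the right side tends to $\mathbb E[d_o|\tanh Y_r-\tanh X|]$. This vanishes as $r\to\infty$, because reconstruction does not hold.

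By compactness, for every $\gamma>0$ any pair of signs satisfies $I\le\gamma+C_\gamma|\operatorname{Cov}|$. Hence (17) gives $K/N\le o_\ell(1)+o_N(1)$.

**Step 5: return to the original graph.** Exchanging the partners of two half-edges of the same colour changes $\log Z$ by at most $4J_*$. By Azuma's inequality, $\log Z$ is sub-Gaussian under the uniform law on $\Omega$, with variance proxy $CN$ and $C$ independent of $\ell$. The entropy inequality then gives
$$\mathbb E_{\rm uniform}\log Z\ge\mathbb E\log Z(\mathcal G)-C\sqrt{NK}.$$
Combine this with (16) and Step 4, and average over the data, using the uniform integrability of $N^{-1}\log Z$. Letting $N\to\infty$ and then $\ell\to\infty$ proves the proposition. ∎
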